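# How Many Samples Does a Robustified Convex Loss Really Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to resist outliers is to pass a convex loss through a concave nondecreasing function $F$. The resulting risk is non-convex, and uniform convergence can fail in high dimension, so neither standard route to a generalization bound applies. We determine the minimax excess risk of this problem for every $F$ and every norm, up to a power of $\log n$ and with no other dependence on the dimension. It is the sum of the Rademacher complexity of linear losses and one explicit term, which couples the second differences of $F$ with the fat-shattering dimension of the norm. Transforms with Lipschitz derivative are therefore statistically free in every geometry, up to logarithms. In $\ell_p$ with $p\ge2$, the exact smoothness threshold is $p/(p-1)$. The same formula gives the minimax risk of Lipschitz quasi-convex losses in every norm.

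## 1 Introduction

Convex Lipschitz losses can often be learned from a number of samples that does not grow with the dimension [13, 14]. In practice, however, a convex loss $\ell$ is frequently replaced by $F(\ell)$, where $F$ is concave and suppresses large values. Truncated losses [16] and the objectives behind self-paced learning [12] have this form.

What does this replacement cost in samples? A covering argument gives excess risk $\tilde O(\sqrt{d/n})$ in dimension $d$, while the lower bounds inherited from the convex case can be dimension-free. We know of no published result that closes this gap. We close it for all norms and all transforms at once.

First, we give a formula for the minimax risk. The lower bound is sharp up to a universal constant times a power of $\log n$.

Second, we show that an empirical minimizer may overfit, but its vector of training losses does not. That vector is close to the training losses of a nearly optimal parameter. Our learner builds on this fact and needs no uniform convexity of the norm.

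Third, we show that how smooth $F$ must be to preserve the convex rate depends on the geometry, and we compute the threshold in $\ell_p$.

We also determine the minimax risk of all Lipschitz quasi-convex losses. In every norm, hard truncation is already the worst case.

Section 2 reviews earlier work. Section 3 states the results and the learner, and Section 4 gives examples. The proofs are in the Appendix.

## 2 Related Work

**Stochastic Convex Optimization (SCO).** Shalev-Shwartz et al. [13] showed that SCO is learnable although uniform convergence fails. Mirror descent covers the geometries in which online learning is possible [14]. Feldman [6] used codes to show that empirical minimizers can need $\Omega(d)$ samples, and one of our hard losses adapts his construction. Carmon, Livni and Yehudayoff [4] analyzed empirical minimizers in general norms by splitting each loss into an affine minorant and a nonnegative remainder. We use that splitting repeatedly. We claim no novelty for the convex case.

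**Truncated and Self-paced Losses.** Meng, Zhao and Jiang [12] showed that self-paced learning with a nonincreasing weight function $v$ is majorization minimization on $F=\int v$. We use their majorant
$$F(t)\le F(a)+v(a)(t-a).\tag{1}$$
Xu et al. [16] analyzed truncated losses through chaining functionals of the whole loss class, which in general depend on $d$. For linear models the contraction inequality suffices, but it does not apply to general convex losses.

**Quasi-convex Losses.** Hazan, Levy and Shalev-Shwartz [8] obtained dimension-free guarantees when minibatch averages are locally quasi-convex. They noted that the problem may be hard when only the individual losses are quasi-convex. We determine its statistical difficulty.

**Subsampling and Relabeling.** Several of our devices are known: averaging over half-samples [3], leave-one-out analysis [7], enumerating the labelings of a sample before validation [9], and cutting-plane lower models [10].

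## 3 Minimax Risk of Robustified Losses

### 3.1 Definitions

Let $X\neq\{0\}$ be a finite-dimensional real normed space with unit ball $W$ and dual unit ball $W^*$.

**Definition 3.1 (Robustifier).** A robustifier is a concave nondecreasing function $F:\mathbb R\to\mathbb R$ whose right derivative $v$ satisfies $\sup v=1$. Its modulus is
$$\rho(\delta)=\sup_a\,[2F(a)-F(a-\delta)-F(a+\delta)].$$

Each example $z$ defines a convex 1-Lipschitz function $\ell_z:X\to\mathbb R$. We often drop the index $z$ and write $P$ for expectation over it. Put
$$R(w)=P\,F(\ell(w)),\qquad R^*=\min_W R,\qquad \mathfrak M_n(X,F)=\inf_{\hat w}\sup_P\ \mathbb E R(\hat w)-R^*.$$
The learner sees $n$ independent loss functions and returns $\hat w\in W$, possibly at random. To avoid measurability questions, $P$ has finite support of arbitrary size.

**Definition 3.2 (Linear complexities).** With independent uniform signs $\sigma_i$, let
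$$r_n=\max_{g_1,\dots,g_n\in W^*}\mathbb E\Big\|\frac1n\sum_i\sigma_ig_i\Big\|_*.$$
Let $\mathrm{fat}(\delta)$ be the largest $m$ for which some $g_1,\dots,g_m\in W^*$ satisfy $\|\sum_j b_jg_j\|_*\ge\delta\sum_j|b_j|$ for all $b\in\mathbb R^m$.

By duality, this condition says that $\{(\langle g_j,w\rangle)_j:w\in W\}$ contains $[-\delta,\delta]^m$. Thus $\mathrm{fat}$ is the usual fat-shattering dimension of the linear class. Repeating each of $m\le n$ such functionals $\lfloor n/m\rfloor$ times and applying Khintchine's inequality gives
$$\delta\sqrt{\min\{\mathrm{fat}(\delta),n\}/n}\le2r_n.\tag{2}$$
In particular, $r_n\ge1/(2\sqrt n)$.

### 3.2 The Rate

Define
$$\Psi_n=\sup_{0<\delta\le1}\min\Big\{\rho(\delta),\ \sqrt{\rho(\delta)\,\mathrm{fat}(\delta)/n}\Big\}.$$

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every $X$, every robustifier $F$ and every $n\ge3$,*
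$$c\,(r_n+\Psi_n)\le\mathfrak M_n(X,F)\le C(\log n)^C\,(r_n+\Psi_n).$$

The new term has a simple reading. Averaging parameters whose losses differ by $\delta$ can increase the risk by about $\rho(\delta)$. This barrier can keep exponentially many parameters apart, enough to encode about $\mathrm{fat}(\delta)$ bits. A fraction $\rho(\delta)$ of the data can then decide which of them is best.

From now on, $A\lesssim B$ means $A\le C(\log n)^CB$ for a universal $C$, and $\tilde O$ has the corresponding meaning. We set $\varepsilon=10^6(r_n+\Psi_n)$. For upper bounds we may assume $\varepsilon\le1/100$, since the excess risk never exceeds 2.

### 3.3 The Empirical Minimizer Revisited

Put $\omega(s)=\rho(s)+s^2$ and compare two loss values by
$$D(a,b)=\min\{\omega(|a-b|),\ |F(a)-F(b)|\}.$$
Write $\bar D(x,y)=P\,D(\ell(x),\ell(y))$, and write $\bar D_S$ for the same average under the empirical measure $P_S$ of a sample $S$. Let
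$$R_S(x)=P_SF(\ell(x))+(P-P_S)F(\ell(0)-1).$$
This is the empirical risk plus a constant that does not affect minimizers.

**Theorem 2.** *Let $P$ be uniform on a list of $n^3$ examples. There is a map $w:W\to W$, independent of the sample, whose range $\mathcal N$ satisfies $\log|\mathcal N|\lesssim n\varepsilon$ and which has the following property. With probability $1-\tilde O(1/n)$ over an $n$-sample $S$, for all $x\in W$ and $u,u'\in\mathcal N$:*

*(a) $R^*-R_S(x)\lesssim\varepsilon$.*

*(b) Each of $R(w(x))-R^*$, $\ R_S(w(x))-R^*$ and $\bar D_S(x,w(x))$ is $\lesssim\varepsilon+(R_S(x)-R^*)_+$.*

*(c) $\bar D(u,u')\lesssim\varepsilon+\bar D_S(u,u')$ and $\bar D_S(u,u')\lesssim\varepsilon+\bar D(u,u')$.*

The map $w$ depends on $P$, so the learner cannot evaluate it. Instead it first learns the loss values of a good parameter and then searches for a parameter. It uses two modifications of (1):
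$$Q_a(t)=F(a)+v(a)(t-a)+\min_{0\le y\le|t-a|}\big[2\omega(y)+v(a)(|t-a|-y)\big],$$
$$G_a(t)=\min\{Q_a(t),\ F(a)+2(F(t)-F(a))_+\}.$$
All ties below are broken by fixed rules that ignore the order of the examples.

*Level step.* Draw an $n$-sample $S$ and let $\hat x$ minimize $R_S$. For another $n$-sample $S'$, let $x'(S')$ minimize
$$R_S(x)+R_{S'}(x)+\bar D_S(x,\hat x).$$
Draw $n-1$ further examples $S''$ and define $\hat\lambda(z)=\ell_z(x'(S''\cup\{z\}))$. Abbreviate $G_z=G_{\hat\lambda(z)}$.

*Averaging step.* Draw $n-1$ new examples and mark each independently with probability $\varepsilon$. Consider every assignment of labels $L_i\in\ell_i(0)+\{j/n:j\in\mathbb Z,\ |j|\le n\}$ to the marked examples. For each subset $T$ of the new examples, let $x_T$ minimize $\sum_{i\in T}G_i(\ell_i(x))$ over $W$, subject to $\ell_i(x)\le L_i$ for marked $i\in T$. If this is infeasible, put $x_T=0$. The average of $x_T$ over all $T$ is the candidate for that assignment.

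*Selection step.* On a fresh $n$-sample, return the candidate $y$ with the smallest mean of $G_z(\ell_z(y))$.

### 3.4 Relationship with Quasi-convex Optimization

**Theorem 3.** *For the class of all quasi-convex 1-Lipschitz losses on $W$, the minimax excess risk satisfies the bounds of Theorem 1 with $\rho(\delta)=\delta$.*

## 4 Examples

**Soft weights.** If $v$ is $K$-Lipschitz, then $\rho(\delta)\le K\delta^2$, and (2) gives $\Psi_n\le2\max\{1,\sqrt K\}\,r_n$. The linear, mixture, logarithmic and exponential self-paced losses of [12], extended by $F(t)=t$ for $t<0$, therefore keep the convex rate in every norm, up to logarithms.

**Arbitrary weights.** Since $\rho(\delta)\le\delta$, (2) always gives $\Psi_n\le(2r_n)^{2/3}$. Any dimension-free polynomial rate for linear losses thus yields one for all robustified and quasi-convex losses.

**The spaces $\ell_p^d$.** Let $2\le p<\infty$ and $d\ge n$. The type inequality of the dual space, which is attained by unit vectors, gives $r_n=n^{-1/p}$ and $\mathrm{fat}(\delta)=\min\{d,\lfloor\delta^{-p}\rfloor\}$. Up to logarithms we obtain the following rates.

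| Weight $v(t)$ | Order of $\rho(\delta)$ | Minimax risk |
|---|---|---|
| Lipschitz | at most $\delta^2$ | $n^{-1/p}$ |
| $(1-t_+^{\gamma-1})_+$, $1<\gamma\le2$ | $\delta^\gamma$ | $n^{-\min\{1/p,\ \gamma/(\gamma+p)\}}$ |
| $\mathbf 1[t<\lambda]$ | $\delta$ | $n^{-1/(p+1)}$ |

The convex exponent is preserved exactly when $\gamma\ge p/(p-1)$.

## 5 Conclusion

The statistical cost of robustifying a convex loss is determined by one modulus of the transform and the linear complexity of the norm. Two limitations remain. Our bounds differ by a power of $\log n$, and our learner is not computationally efficient.

## Appendix A: Four Lemmas

The modulus $\rho$ is convex, with $0\le\rho(s)\le s$. A second difference of step $2s$ is a sum of four of step $s$, so $\rho(2s)\le4\rho(s)$. Hence $\omega$ is convex, $\omega(s)/s$ is nondecreasing, $\omega(2s)\le4\omega(s)$, and $\omega(s+t)\le2\omega(s)+2\omega(t)$. Applying (1) at $t$ and at $2a-t$ gives
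$$0\le F(a)+v(a)(t-a)-F(t)\le\rho(|t-a|).\tag{3}$$

**Lemma 1.**

*(i) $D(a,c)\le4D(a,b)+4D(b,c)$. If $|a-b|\le3$, then $(F(a)-F(b))^2\le3D(a,b)$.*

*(ii) $Q_a$ is convex with slopes in $[0,2v(a)]$, and $\frac12D(a,t)\le Q_a(t)-F(t)\le3\omega(|t-a|)$.*

*(iii) $G_a$ is nondecreasing and 2-Lipschitz, and $\frac12D(a,t)\le G_a(t)-F(t)\le3D(a,t)$.*

*(iv) For every bounded random variable $\xi$ and every $L\in\mathbb R$,*
$$G_a(\mathbb E\xi)\le\mathbb EG_a(\xi)+6D(a,L)+6\,\mathbb E\,\omega((\xi-L)_+).$$

*Proof.* (i) The second claim is immediate. So is the first when the two minima on the right are of the same kind. By symmetry, suppose $D(a,b)=\omega(s)$ with $s=|a-b|$, and $D(b,c)=|F(b)-F(c)|$. If $|b-c|\le s$, then $D(a,c)\le\omega(2s)\le4\omega(s)$. Otherwise, the increments of $F$ over $[b-s,b]$ and $[b,b+s]$ differ by at most $\rho(s)$, and one of them is at most $D(b,c)$. So $|F(a)-F(c)|\le2D(b,c)+\rho(s)$.

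(ii) The last term $h$ of $Q_a$ is the infimal convolution of $2\omega(|\cdot|)$ and $v(a)|\cdot|$, evaluated at $t-a$. It is therefore convex and $v(a)$-Lipschitz. With $x=|t-a|$,
$$\tfrac12\min\{\omega(x),v(a)x\}\le h\le2\omega(x).$$
Let $B$ be the middle expression in (3). Then $Q_a-F=B+h$ and $|F(t)-F(a)|\le v(a)x+B$, which give both bounds.

(iii) Both functions in the minimum defining $G_a$ are nondecreasing and 2-Lipschitz. For $t\le a$ we have $G_a(t)=Q_a(t)\le F(a)$. For $t>a$ we have $G_a(t)-F(t)=\min\{Q_a(t)-F(t),\,F(t)-F(a)\}$. Now apply (ii).

(iv) Write $D=D(a,L)$. Suppose first that $\omega((L-a)_+)\le D$. By convexity of $Q_a$,
$$G_a(\mathbb E\xi)\le\mathbb EQ_a(\xi)\le\mathbb EG_a(\xi)+3\,\mathbb E\,\omega((\xi-a)_+),$$
and $\omega((\xi-a)_+)\le2\omega((\xi-L)_+)+2D$.

Otherwise $s=L-a>0$ and $D=F(L)-F(a)\le\omega(s)$. For $0\le y\le s$, (3) gives $v(a)y-2\omega(y)\le D$. It also gives $v(a)s\le2\omega(s)$, so $v(a)y\le2\omega(y)$ for $y\ge s$. Since
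$$F(a)-Q_a(a-x)=\max_{0\le y\le x}[v(a)y-2\omega(y)],$$
we conclude that $G_a\ge F(a)-D$ everywhere.

Put $o=\mathbb E(\xi-L)_+$. Concavity gives $F(L+o)-F(L)\le Do/s\le D+\omega(o)$. Hence $G_a(\mathbb E\xi)\le F(a)+4D+2\omega(o)$, and Jensen's inequality for $\omega$ completes the proof. ∎

In the upper-bound proofs, every affine function has its gradient in $W^*$. A set $\mathcal C\subset W$ is an *$s$-net* for a family of affine functions if each $x\in W$ has an $x'\in\mathcal C$ with $|a(x)-a(x')|\le s$ for every $a$ in the family.

**Lemma 2.** *If $s\le2$ and $\omega(s)\ge\varepsilon/1600$, any family of at most $n^4$ affine functions has an $s$-net with $1+\log|\mathcal C|\lesssim n\varepsilon^2/\omega(s)$.*

*Proof.* Put $\delta=s/8$. The sup-norm covering bound of [1] gives a net with $\log|\mathcal C|\le C(1+\mathrm{fat}(\delta))\log^2(Cn^4/s)$. Here $s\ge n^{-1/2}$, because $\omega(s)\le3s$.

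We have $\omega(s)\le128\max\{\rho(\delta),\delta^2\}$, so this maximum exceeds $4(r_n+\Psi_n)$. If it equals $\rho(\delta)$, the definition of $\Psi_n$ gives $\rho(\delta)\mathrm{fat}(\delta)\le n\Psi_n^2$. If it equals $\delta^2$, then $\delta>2r_n$, and (2) gives $\delta^2\mathrm{fat}(\delta)\le4nr_n^2$. Finally, $\omega(s)\le6\le n\varepsilon^2$. ∎

**Lemma 3.** *Let $c_1,\dots,c_k$, with $k\le n$, be affine functions bounded above by 2 on $W$. For a uniformly random subset $T\subset[k]$,*
$$\mathbb E\max\Big\{\sum_i\omega(c_i(x)_+):\ x\in W,\ c_i(x)\le0\text{ for all }i\in T\Big\}\lesssim k\varepsilon+n\varepsilon^2,$$
*where an empty maximum is zero.*

*Proof.* Let $\omega(s_0)=\varepsilon$, fix $s=2^js_0\le2$ with $j\ge0$, and take an $s/2$-net $\mathcal C$. If a feasible $x$ is approximated by $x'$, then $\{i:c_i(x')>s/2\}$ contains $\{i:c_i(x)>s\}$ and misses $T$. A fixed set of size $b$ misses $T$ with probability $2^{-b}$. By a union bound, the expected maximum of $|\{i:c_i(x)>s\}|$ is at most $\log_2|\mathcal C|+2\lesssim n\varepsilon^2/\omega(s)$. Now use
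$$\omega(c_+)\le\varepsilon+\sum_s4\omega(s)\mathbf 1[c>s],$$
where the sum has $O(\log n)$ terms. ∎

The Rademacher average of a class is $\mathbb E\sup_g\frac1n\sum_i\sigma_ig(z_i)$. We use the following case of the vector contraction inequality [11]. If the maps $h_i:\mathbb R^q\to\mathbb R$ are $L$-Lipschitz for the Euclidean norm and the $a_{ij}$ are affine, then
$$\mathbb E\sup_{x\in W}\frac1n\sum_i\sigma_ih_i(a_{i1}(x),\dots,a_{iq}(x))\le\sqrt2\,Lq\,r_n.\tag{4}$$

**Lemma 4.** *Consider $N$ classes of functions bounded in absolute value by 4, each with Rademacher average at most $r$. With probability at least $1-1/n$ over an $n$-sample $S$, every $g$ in their union and every $\theta\in(0,1]$ satisfy*
$$|(P-P_S)g|\le\theta Pg^2+Cr+\frac{C\log(Nn)}{\theta n}.$$

*Proof.* By [2, Theorem 2.1], such a class with variances at most $V$ satisfies $\sup|(P-P_S)g|\le4r+\sqrt{2Vt/n}+Ct/n$ with probability at least $1-2e^{-t}$. Apply this to the $O(\log n)$ subclasses $\{Pg^2\le2^j/n\}$ of each class. Then take a union bound and use $2\sqrt{ab}\le\theta a+b/\theta$. ∎

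## Appendix B: Proof of Theorem 2

Fix $x\in W$. We build a nondecreasing sequence of functions $\lambda\le\ell(x)$ of the form
$$\lambda(z)=\max\{b(z),a_1(z,x),\dots,a_q(z,x)\},$$
where each $a_j(z,\cdot)$ is an affine minorant of $\ell_z$. Call $(b,a_1,\dots,a_q)$ the *frame*. Initially $b=\ell(0)-1$ and $q=0$. Every choice that depends on $x$ is written in a *record*, and the record determines the frame.

**One step.** Let $e=PF(\lambda)-R^*\in[-2,2]$. Let $\alpha$ be the largest number $2^j\varepsilon$, $j\ge0$, not exceeding $\max\{\varepsilon,|e|\}$. Define $\delta$ by $\omega(\delta)=\alpha/100$.

At the start, and whenever $\alpha$ or $q$ has changed, record $\alpha$ and an approximation $\tilde x$ of $x$ from a $\delta/2$-net for all the $a_j(z,\cdot)$. Then
$$\mu=\max\{b,a_1(\cdot,\tilde x),\dots,a_q(\cdot,\tilde x)\}+\delta/2$$
is determined by the record and satisfies $\lambda\le\mu\le\lambda+\delta$.

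Let $w$ minimize the convex function $PQ_\mu(\ell(\cdot))$ over $W$, with value $J$. First-order optimality and the subdifferential sum and chain rules give tangents $a(z,\cdot)$ of $\ell_z$ at $w$ such that
$$PQ_\mu(a(\cdot,y))\ge J\qquad\text{for all }y\in W.$$
Choose $w$ and $a$ as functions of $\mu$. If $J\le PF(\lambda)+\alpha/2$, stop and set $w(x)=w$.

Otherwise put $\Delta=(a(\cdot,x)-\lambda)_+\in[0,2]$. Lemma 1(ii) and $v(\mu)\le v(\lambda)$ give
$$J\le PF(\lambda)+3\omega(\delta)+2P[v(\lambda)\Delta].$$
Hence $P[v(\lambda)\Delta]\ge\alpha/5$.

Call $z$ *saturating* if $F(\lambda+\Delta/2)-F(\lambda)<v(\lambda)\Delta/4$. At such a point, concavity and (3) give
$$v(\lambda+\Delta/2)<v(\lambda)/2,\qquad v(\lambda)\Delta\le4\rho(\Delta/2)\le2\omega(\Delta).\tag{5}$$
Record which of the following cases occurs.

*Case 1: non-saturating points contribute at least $\alpha/10$ to $P[v(\lambda)\Delta]$.* Append $a$ to the frame. This raises $e$ by at least $\alpha/40$.

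*Case 2: otherwise.* Saturating points with $\Delta\le\delta$ contribute at most $\alpha/50$, and so do those with $v(\lambda)\le\varepsilon/100$. The remaining saturating points contribute at least $\alpha/20$. Group them according to $\Delta\in(s,2s]$, where $s=2^j\delta\le2$. By (5), some group has mass $\pi$ with $\alpha\lesssim\pi\omega(s)$.

Record $s$ and an approximation $x^\circ$ of $x$ from an $s/4$-net for the $a(z,\cdot)$. Replace $b$ by $\max\{b,\,a(\cdot,x^\circ)-s/4\}$. This preserves $\lambda\le\ell(x)$. On the chosen group it raises $\lambda$ by at least $\Delta/2$, so it at least halves $v(\lambda)$.

**Length of the record.** Since $e$ never decreases, $\alpha$ changes $O(\log n)$ times. Case 1 raises $e$ by at least $\max\{\varepsilon,|e|\}/80$, so it occurs $O(\log n)$ times. Thus $q=O(\log n)$, and $\tilde x$ is recorded $O(\log n)$ times. By Lemma 2, each such entry takes $\lesssim n\varepsilon^2/\alpha$ bits.

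A weight can be halved only $O(\log n)$ times while it exceeds $\varepsilon/100$. The masses $\pi$ therefore sum to $O(\log n)$. A Case 2 entry takes $\lesssim n\varepsilon^2/\omega(s)\lesssim\pi n\varepsilon^2/\alpha$ bits. Consequently the process stops, and
$$\text{any initial segment on which }\alpha\ge t\text{ has a record of }\lesssim n\varepsilon^2/t\text{ bits.}\tag{6}$$
Taking $t=\varepsilon$ gives $\log|\mathcal N|\lesssim n\varepsilon$.

**The final state.** From now on, $\lambda,\mu,e,\alpha,\delta,w$ denote final values. Put $E=\varepsilon+e_+$, so that $\alpha\le E$ once $e\ge-\varepsilon$. The stopping rule gives
$$R^*\le R(w)\le J\le R^*+e+\alpha/2.$$
This forces $e\ge-\varepsilon$, and hence $J-R^*\le2E$. By Lemma 1,
$$R(w)-R^*\le2E,\qquad PD(\mu,\ell(w))\le4E,\qquad PD(\lambda,\ell(w))\le CE.\tag{7}$$

**Concentration.** Let $t_k=2^{1-k}$, and let $K$ be the last index with $t_K\ge\varepsilon$. For $0\le k\le K$, let $\lambda^k$ be the first state with $PF(\lambda^k)\ge R^*-t_k$. Thus $\lambda^0$ is the initial state. Put $\lambda^{K+1}=\lambda$.

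The increments $Y_k=F(\lambda^k)-F(\lambda^{k-1})$ lie in $[0,2]$ and satisfy $PY_k\le2t_k+e_+$. By (6), the two frames defining $Y_k$ range over $\exp(\tilde O(n\varepsilon^2/t_k))$ possibilities. For fixed frames and varying $x$, (4) bounds the Rademacher average by $\tilde O(r_n)$.

Apply Lemma 4 with $\theta_k=\varepsilon/(32t_k)$. Uniformly in $x$,
$$|(P-P_S)Y_k|\le2\theta_ke_++\tilde O(\varepsilon).$$
Since $\sum_k\theta_k\le1/8$,
$$\begin{aligned}R_S(x)-R^*&=P_S[F(\ell(x))-F(\lambda)]+e+\sum_k(P_S-P)Y_k\\&\ge P_S[F(\ell(x))-F(\lambda)]+\tfrac34e_+-\tilde O(\varepsilon).\end{aligned}$$
The first term is nonnegative, which proves (a). With $\Gamma=\varepsilon+(R_S(x)-R^*)_+$, we also obtain
$$E\lesssim\Gamma,\qquad P_S[F(\ell(x))-F(\lambda)]\lesssim\Gamma.\tag{8}$$

The first bound in (b) follows from (7) and (8).

For the second, let $g=F(\ell(w))-F(\lambda)$. Then $Pg\le\alpha/2$, and $Pg^2\le CE$ by (7) and Lemma 1(i). Lemma 4, with one class for each complete record, gives $P_Sg\lesssim E$. Since $R_S(w)\le R_S(x)+P_Sg$, the bound follows.

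For the third, (8) and Lemma 1(i) give $P_SD(\ell(x),\mu)\lesssim\Gamma$. The function $D(\mu,\ell(w))$ is determined by the record, so Lemma 4 and (7) give $P_SD(\mu,\ell(w))\lesssim E$. Apply Lemma 1(i) once more.

Finally, (c) follows from Lemma 4 with $\theta=1/4$, applied to the $|\mathcal N|^2$ functions $D(\ell(u),\ell(u'))$, which take values in $[0,2]$. ∎

## Appendix C: Upper Bound in Theorem 1

The learner uses at most $4n$ examples. Both $nr_n$ and $\sqrt n\,\Psi_n$ are nondecreasing, so it suffices to prove that its excess risk is $\lesssim\varepsilon$.

We may assume that $P$ is uniform on $n^3$ examples. To see this, subtract $F(\ell(0)-1)$ from each loss so that its values lie in $[0,2]$. Draw a list of $n^3$ examples from $P$ and sample the learner's data from the list. With probability $1-O(1/n)$, no index repeats. In that case the data are independent draws from $P$, and all but $4n$ list entries are independent of the output. The expected minimum risk on the list is at most $R^*$. The reduction therefore costs $O(1/n)$.

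**Level step.** Put $u=w(\hat x)$. The following statements hold with probability $1-\tilde O(1/n)$, where $S'$ is an independent $n$-sample.

Hoeffding's inequality at a minimizer of $R$ gives $R_S(\hat x)-R^*\lesssim\varepsilon$. By Theorem 2(b), each of $R(u)-R^*$, $R_S(u)-R^*$ and $\bar D_S(u,\hat x)$ is $\lesssim\varepsilon$. Since $u$ is independent of $S'$, also $R_{S'}(u)-R^*\lesssim\varepsilon$.

Compare $x'=x'(S')$ with the competitor $u$, and use Theorem 2(a) for both samples. Each of $R_S(x')-R^*$, $R_{S'}(x')-R^*$ and $\bar D_S(x',\hat x)$ is then $\lesssim\varepsilon$. So $u'=w(x')$ is within $\tilde O(\varepsilon)$ of $x'$ in both $\bar D_S$ and $\bar D_{S'}$.

Lemma 1(i) gives $\bar D_S(u,u')\lesssim\varepsilon$. Two uses of Theorem 2(c) give $\bar D_{S'}(u,u')\lesssim\varepsilon$, and hence $\bar D_{S'}(x',u)\lesssim\varepsilon$. By exchangeability of $S'$, the quantity
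$$\beta=R(u)-R^*+PD(\hat\lambda,\ell(u))$$
satisfies $\mathbb E\beta\lesssim\varepsilon$. From now on, condition on $u$ and $\hat\lambda$.

**Averaging step.** Write $\mathcal G(y)=PG_z(\ell_z(y))$. By Lemma 1(iii), $\mathcal G\ge R$ and $\mathcal G(u)-R^*\le3\beta$. Let $L_i$ be $\ell_i(u)$ rounded up to the label grid, and let $y^*$ be the candidate for these labels. The point $u$ is feasible for every $T$.

Add an independent $n$-th example with its own mark. For $i\in[n]$, let $y_i$ be the average of $x_T$ over $T\subset[n]\setminus\{i\}$. By exchangeability,
$$\mathbb E\,\mathcal G(y^*)=\mathbb E\,\frac1n\sum_iG_i(\ell_i(y_i)).$$
Let $a_i$ be a tangent of $\ell_i$ at $y_i$, chosen as a function of $\ell_i$ and $y_i$. Then $\ell_i(y_i)$ is the average of $a_i(x_T)$ over $T\not\ni i$. Lemma 1(iv) gives
$$G_i(\ell_i(y_i))\le\operatorname*{avg}_{T\not\ni i}G_i(a_i(x_T))+6D(\hat\lambda(z_i),L_i)+6O_i,\tag{9}$$
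where $O_i=\operatorname{avg}_{T\not\ni i}\omega((a_i(x_T)-L_i)_+)$. We average the three terms over $i$.

For the first, note that the $a_i$ stay fixed while $T$ varies. By (4),
$$\frac2n\mathbb E_T\sum_{i\notin T}G_i(a_i(x_T))\le\frac2n\mathbb E_T\sum_{i\in T}G_i(a_i(x_T))+6r_n\le\frac1n\sum_iG_i(\ell_i(u))+6r_n.$$
The last inequality uses $a_i\le\ell_i$, the monotonicity of $G_i$, and the optimality of $x_T$.

The second term has expectation $O(\beta+1/n)$ by Lemma 1(i).

For the third, $O_i$ is independent of the mark of $i$. Lemma 3, applied to $c_i=a_i-L_i$ on the marked indices, gives
$$\mathbb E\,\frac1n\sum_iO_i=\frac1{n\varepsilon}\,\mathbb E\sum_{i\text{ marked}}O_i\lesssim\frac{n\varepsilon^2}{n\varepsilon}=\varepsilon.$$
Thus (9) yields $\mathbb E\,\mathcal G(y^*)-R^*\lesssim\beta+\varepsilon$.

**Selection step.** The number $N$ of candidates satisfies $\mathbb E\log N\le n\varepsilon\log(2n+1)$. For a candidate $y$, put $g_y=G_z(\ell_z(y))-F(\hat\lambda(z))$. Lemma 1 gives $|g_y|\le4$ and
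$$Pg_y^2\le C\,PD(\hat\lambda,\ell(y))\le2C(\mathcal G(y)-R(y))\le2C(\mathcal G(y)-R^*).$$
Apply Lemma 4 with a small constant $\theta$. With probability at least $1-1/n$, the selected point $\hat w$ satisfies
$$R(\hat w)-R^*\le\mathcal G(\hat w)-R^*\le3(\mathcal G(y^*)-R^*)+O(\log(Nn)/n).$$
Taking expectations finishes the proof. ∎

## Appendix D: Lower Bound in Theorem 1

On some half-line, $F$ has slopes in $[1/2,1]$, and its inverse there is convex, increasing and 2-Lipschitz. So for every convex 1-Lipschitz $\varphi$, some admissible $\ell$ satisfies $F(\ell)=\varphi/2+\text{const}$ on $W$. We use such losses freely.

**The term $r_n$.** Take functionals attaining $r_n$, repeat each eight times, and attach independent signs. Let $P$ be uniform on the resulting $8n$ losses $\frac12\sigma_j\langle g_j,\cdot\rangle$. Since $\mathbb E|\sigma_1+\dots+\sigma_8|\ge2$, Jensen's inequality gives $\mathbb E\|\sum_j\sigma_jg_j\|_*\ge2nr_n$. The learner sees at most $n$ of the signs, so $\mathbb E\langle\sum_j\sigma_jg_j,\hat w\rangle\ge-nr_n$. Its average excess risk is therefore at least $r_n/16$.

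**An exposed code.** Assume $\Psi_n>0$. Choose $\delta$ and $m=\mathrm{fat}(\delta)$ with
$$\min\{\rho(\delta),\sqrt{\rho(\delta)m/n}\}>\Psi_n/2.\tag{10}$$
We may assume that $m$ exceeds a large universal constant, since otherwise $\Psi_n=O(r_n)$. Take $g_1,\dots,g_m$ as in Definition 3.2. For $\sigma\in\{\pm1\}^m$, choose $w_\sigma\in W$ with $\langle g_j,w_\sigma\rangle=\delta\sigma_j$ for all $j$.

We use Elton's theorem [5] in the following form. There are universal $c_1,c_2\in(0,1]$ such that, if $x_1,\dots,x_m$ lie in the unit ball of a real normed space and $\mathbb E\|\sum_j\sigma_jx_j\|\ge m/8$, then some $I\subset[m]$ with $|I|\ge c_1m$ satisfies $\|\sum_Ib_jx_j\|\ge c_2\sum_I|b_j|$ for all $b$. Put $\eta=c_1c_2/2$.

Draw $N=\lfloor e^{m/20}\rfloor$ independent uniform sign vectors $\sigma^k$. By Hoeffding's inequality, the event $\mathcal A$ that all pairwise inner products are at most $m/2$ has probability at least $1-N^2e^{-m/8}\ge3/4$. Call $k$ *exposed* if $w_{\sigma^k}$ is at distance at least $\eta$ from the convex hull of the other chosen points. We claim that
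$$\Pr(\mathcal A\text{ holds and }1\text{ is exposed})\ge1/4.$$

Suppose not. Define
$$Y=[-2,2]^m\cap\{(\langle g_j,h\rangle/\delta)_j:\|h\|\le\eta\},\qquad\|b\|_Y=\tfrac12\max_{y\in Y}\langle b,y\rangle.$$
This is a norm, and the coordinate vectors lie in its unit ball. With probability at least $1/2$, $\mathcal A$ holds and 1 is not exposed. Then $\sigma^1$ minus some convex combination of the other sign vectors belongs to $Y$, so $\|\sigma^1\|_Y\ge m/4$. Elton's theorem therefore applies.

Since $\|b\|_Y\le\frac\eta{2\delta}\|\sum_jb_jg_j\|_*$, we obtain $\mathrm{fat}(4\delta/c_1)\ge c_1m$. In particular, $4\delta/c_1\le1$. Convexity gives $\rho(4\delta/c_1)\ge4\rho(\delta)/c_1$. So the scale $4\delta/c_1$ at least doubles the left side of (10), contradicting the definition of $\Psi_n$. This proves the claim.

By symmetry, some outcome in $\mathcal A$ has at least $N/4$ exposed indices. Keep $2^k$ of the exposed points, with $k\ge m/20$, and name them $u_\tau$, $\tau\in\{\pm1\}^k$. By separation, there are $h_\tau\in W^*$ with $\langle h_\tau,u_{\tau'}-u_\tau\rangle\le-\eta$ for all $\tau'\ne\tau$.

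**The distributions.** Choose $a$ so that the even convex function $A(t)=2F(a)-F(a+t)-F(a-t)$ satisfies $A(\delta)\ge\rho(\delta)/2$. Put $\pi=\rho(\delta)/128$ and $\kappa=\min\{\frac12,\sqrt{k/(8n\pi)}\}$. For a hidden $\tau^*\in\{\pm1\}^k$, draw the loss $F(\ell(w))$, up to an additive constant, as follows.

1. With probability $1/2$, it is $\frac12\operatorname{dist}(w,\operatorname{conv}\{u_\tau\})$.
2. With probability $1/8$, it is $F(a\pm\langle g_j,w\rangle)$, with a uniform sign and a uniform $j\in[m]$.
3. With probability $\pi$, draw $j\in[k]$ uniformly and a sign $y$ that equals $\tau^*_j$ with probability $(1+\kappa)/2$. The loss is $\frac12\max_{\tau:\tau_j\ne y}(\langle h_\tau,w-u_\tau\rangle+\eta)_+$.
4. Otherwise it is constant.

**Rounding.** Any output can be replaced by some $u_\tau$ without increasing the risk and without knowing $\tau^*$. First move to a nearest point of the convex hull. The first part of the risk falls by a quarter of the distance moved, and the other parts rise by less.

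Now let $w=\sum_\tau p_\tau u_\tau$ be a convex combination with largest coefficient $p^*$, and put $x_j=\langle g_j,w\rangle/\delta\in[-1,1]$. The inner-product bound gives $\frac1m\sum_jx_j^2\le(1+p^*)/2$. The second part of the risk equals
$$\frac18F(a)-\frac1{16m}\sum_jA(\delta x_j),\qquad\text{where }A(\delta x_j)\le|x_j|A(\delta)\le\frac{1+x_j^2}2A(\delta).$$
Moving to the codeword with coefficient $p^*$ lowers this part by at least $A(\delta)(1-p^*)/64\ge\pi(1-p^*)$. The move has length at most $2(1-p^*)$, so the third part rises by at most $\pi(1-p^*)$.

**Testing.** At $u_\tau$, the third loss equals $\frac\eta2\mathbf 1[\tau_j\ne y]$. The other parts of the risk are the same for all codewords. Hence
$$R(u_\tau)-R(u_{\tau^*})=\frac{\pi\eta\kappa}{2k}\,|\{j:\tau_j\ne\tau^*_j\}|.$$
Changing one coordinate of $\tau^*$ changes the law of the sample by Kullback–Leibler divergence at most $4n\pi\kappa^2/k\le1/2$, and thus by total variation at most $1/2$. By Assouad's argument [15], for uniform $\tau^*$ each coordinate is estimated wrongly with probability at least $1/4$. The excess risk is therefore at least $\pi\eta\kappa/8$, which is at least $c\Psi_n$ by (10). ∎

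## Appendix E: Proof of Theorem 3

For $F(t)=\min\{t,0\}$, every $F(\ell)$ is quasi-convex and 1-Lipschitz, and $\rho(\delta)=\delta$. So Theorem 1 gives the lower bound. For the upper bound, define $\omega$ and $\varepsilon$ from this $\rho$.

Let $u$ minimize $R=Pf_z$. Round $f_z(u)$ up to a label $L_z\in f_z(0)+\mathbb Z/n$. The set $K_z=\{w\in W:f_z(w)\le L_z\}$ is convex and contains $u$, and
$$f_z(y)\le f_z(u)+1/n+\operatorname{dist}(y,K_z).$$
Given $m<n$ labeled examples, choose $x_T\in\bigcap_{i\in T}K_i$ for each subset $T$ by a fixed symmetric rule, and let $y$ be their average.

As in Appendix C, add one example and form the leave-one-out averages $y_i$. Let $c_i$ be a tangent of $\operatorname{dist}(\cdot,K_i)$ at $y_i$. Then $c_i(x_T)\le0$ for $i\in T$, and $\operatorname{dist}(y_i,K_i)=\operatorname{avg}_{T\not\ni i}c_i(x_T)$. Since $\omega(s)\ge s$, Lemma 3 gives $\mathbb E\operatorname{dist}(y,K_z)\lesssim\varepsilon+n\varepsilon^2/m$. Optimality of $u$ now gives
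$$\mathbb E\,P|f(y)-f(u)|\le2\,\mathbb E\,P(f(y)-f(u))_+\lesssim\varepsilon+n\varepsilon^2/m.$$

Let $t_k=2^{-k}$, let $K$ be the last index with $t_K\ge\varepsilon$, and put $m_k=\lceil n\varepsilon^2/t_k\rceil$. For $1\le k\le K$, enumerate all feasible labelings of the first $m_k$ examples. This gives a list $\mathcal L_k$ with $\log|\mathcal L_k|\lesssim n\varepsilon^2/t_k$. It contains a point $y_k^*$ with $\mathbb EP|f(y_k^*)-f(u)|\lesssim t_k$. Put $\mathcal L_0=\{0\}$.

For a sequence of points $y_k\in\mathcal L_k$, write $g_k=f(y_k)-f(y_{k-1})$ and $\theta_k=\varepsilon/t_k$. On a fresh $n$-sample $S$, choose the sequence minimizing
$$\Phi=\sum_k\big(P_Sg_k+\theta_kP_S|g_k|\big),$$
and return $y_K$.

By Lemma 4, with probability $1-\tilde O(1/n)$, the empirical means of all possible $g_k$ and $|g_k|$ differ from their expectations by at most $\frac12\theta_kP|g_k|+\tilde O(\varepsilon)$. Every sequence therefore satisfies
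$$R(y_K)-R(0)-\tilde O(\varepsilon)\le\Phi\le R(y_K)-R(0)+2\sum_k\theta_kP|g_k|+\tilde O(\varepsilon).$$
Comparing the chosen sequence with $(y_k^*)$ gives $\mathbb ER(y_K)-R(u)\lesssim\varepsilon+t_K+\sum_k\theta_kt_k\lesssim\varepsilon$. ∎
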